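# A Dimension-Dependent Convergence Threshold for the Infeasible Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible interior proximal method replaces the constraints $Ax\le b$ by $Ax\le b+\delta^k$, where the positive vectors $\delta^k$ decrease coordinatewise to zero. Its known convergence theorems assume that $\sum\|\delta^k\|<\infty$. We find the exact condition on the sizes $\|\delta^k\|$ for convex programs in $n\ge3$ variables. Assume that a solution exists, that the usual rank and constraint qualification hypotheses hold, and that the stepsizes are bounded above and away from zero. Then the method converges, even with relative errors, whenever
$$\sum_k k^{2/(n-2)}\|\delta^k\|^{n/(n-2)}<\infty .$$
For every strictly decreasing null sequence of sizes violating this condition, we construct a convex program in $\mathbb R^n$ and relaxations of those sizes for which the exact method does not converge. In particular, the rate $1/(k\log^a k)$ guarantees convergence if and only if $a>1-2/n$. For general maximal monotone operators, summability cannot be weakened.

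**Key words.** interior proximal method, outer approximation, nonsummable perturbations, nested convex sets, Lorentz sequence spaces.

**AMS subject classifications.** 90C25, 65K10, 47H05, 52A20.

## 1 Introduction

Consider a polyhedron $C:=\{x\in\mathbb R^n\mid Ax\le b\}$, with $A$ an $m\times n$ matrix, and a maximal monotone operator $T$ on $\mathbb R^n$. The problem $VIP(T,C)$ asks for $\bar x\in C$ and $\bar u\in T(\bar x)$ with $\langle\bar u,x-\bar x\rangle\ge0$ for all $x\in C$. Our main subject is the case $T=\partial f$, with $f$ closed, proper and convex, which corresponds to the program
$$\text{minimize } f(x)\quad\text{subject to } x\in C. \tag{1.1}$$

The logarithmic-quadratic proximal method of Auslender, Teboulle and Ben-Tiba [3] needs interior points of $C$. Yamashita, Kanzow, Morimoto and Fukushima [13] removed this restriction for (1.1) by performing step $k$ inside
$$C^k:=\{x\mid Ax\le b+\delta^k\},\qquad \delta^k>0 .$$
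Burachik, Lopes and Da Silva [7] extended the scheme to maximal monotone operators and replaced summable errors by a relative error test modelled on [8]. As they point out, one summability requirement survives in their analysis, namely $\sum\|\delta^k\|<\infty$.

We ask whether the admissible rate of decay of $\delta^k$ depends on the number of variables, and if so, how. For (1.1) with $n\ge3$, the answer is given by the condition
$$\sum_{k\ge1} k^{q-1}t_k^{\,q}<\infty,\qquad t_k:=\|\delta^k\|_\infty,\quad q:=\frac n{n-2}. \tag{1.2}$$
It says that $\{t_k\}$ belongs to the Lorentz space $\ell^{1,q}$.

We work with coordinatewise nonincreasing relaxations, stepsizes bounded above and away from zero, and the standard hypotheses $(H_1)$–$(H_3)$ of Section 3. In this setting, (1.2) implies convergence of the algorithm of [7] (Theorem 3.5). Neither smoothness of $f$ nor boundedness of the solution set is needed. No weaker condition on the sizes $t_k$ suffices, when the directions of the $\delta^k$ are unrestricted (Theorem 3.9). Thus the nonsummable rate $1/(k\log k)$ works in every dimension $n\ge 3$. The rate $1/(k\sqrt{\log k})$ works in $\mathbb R^3$ and can fail in $\mathbb R^4$. The gain does not extend to all maximal monotone operators (Proposition 3.11).

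Two approaches are commonly used for proximal methods and flows with varying data. The first compares the iterates with a fixed solution and assumes that the resulting defects are summable. It is followed in [7, 13], and in a general continuous-time setting by Attouch, Cabot and Czarnecki [2]. Here the defect is of order $\delta^k$ already for minimizing $s$ subject to $s\ge0$. The second compares the iterates with a path of minimizers of the approximate problems, which is assumed to have finite length; see Cominetti [9], and [1] for hybrid methods.

We borrow the idea of a comparison path, but we prove that a suitable one always exists. It consists of approximate minimizers and stays deep inside the level sets of $f$. The exponent in (1.2) comes from the dual side. The multipliers of the relaxed problems generate nested convex sets of dimension at most $n-1$, whose consecutive Hausdorff distances lie in $\ell^{n/2}$, and $q$ is conjugate to $n/2$.

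Section 2 collects the auxiliary results, including three lemmas on nested convex sets. Section 3 recalls the algorithm, and then proves first the sufficiency and afterwards the necessity of (1.2).

## 2 Basic notions and properties

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, $|\cdot|$ for the maximum norm and $\mathbf 1$ for the vector of ones. Vector inequalities are coordinatewise. The letter $c$ denotes positive constants that do not depend on the running indices.

The regularization is that of [3, 7]. Let $h$ be closed, proper and strictly convex, and twice continuously differentiable on $\operatorname{int}\operatorname{dom}h=(0,\infty)$. Suppose that $h(1)=h'(1)=0$, $h'(0^+)=-\infty$, $\rho:=h''(1)>0$ and
$$\rho(1-1/t)\le h'(t)\le\rho(t-1)\qquad(t>0).$$
For $\nu>\mu\rho>0$ put
$$\varphi(t):=\mu h(t)+\tfrac\nu2(t-1)^2,\qquad d_\varphi(y,z):=\sum_i z_i^2\varphi(y_i/z_i),\qquad \theta:=\nu+\mu\rho,\quad\tau:=\nu-\mu\rho .$$

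**Lemma 2.1** ([3, Lemma 3.4], [7, Lemma 2.3]) *For vectors $y,z>0$ and $v\ge0$ of any common dimension,*
$$\langle\nabla_1d_\varphi(y,z),v-y\rangle\le\tfrac\theta2\big(\|z-v\|^2-\|y-v\|^2\big)-\tfrac\tau2\|y-z\|^2 .$$

The enlargement $T^\varepsilon(x)$ of [6] consists of all $u$ such that $\langle u-u',x-x'\rangle\ge-\varepsilon$ whenever $u'\in T(x')$. For $T=\partial f$ it can be larger than the $\varepsilon$-subdifferential, but it still controls values of $f$.

**Lemma 2.2** *If $u\in(\partial f)^\varepsilon(x)$, $z\in\operatorname{dom}f$ and $0<\omega<1$, then*
$$\frac{f(z+\omega(x-z))-f(z)}{\omega}\le\langle u,x-z\rangle+\frac{\varepsilon}{1-\omega}.$$

**Proof.** For $s>0$ let $x_s:=(I+s\partial f)^{-1}x$. Testing the definition with $(x_s,(x-x_s)/s)$ gives $\|x-x_s\|^2\le s(\varepsilon+\|u\|\|x-x_s\|)$. Letting $s\to0$ shows that $x\in\operatorname{cl}\operatorname{dom}f$.

If $z\in\operatorname{ri}\operatorname{dom}f$, then $x':=z+\omega(x-z)\in\operatorname{ri}\operatorname{dom}f$, so there is $u'\in\partial f(x')$. The claim follows from $f(x')-f(z)\le\omega\langle u',x-z\rangle$ and $(1-\omega)\langle u-u',x-z\rangle\ge-\varepsilon$. For general $z$, approach it along a segment from $\operatorname{ri}\operatorname{dom}f$. The values of $f$ along the segment tend to $f(z)$, and lower semicontinuity applies to the other term. ∎

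Next we rewrite (1.2) in terms of blocks of indices.

**Lemma 2.3** *Let $t_k>0$ be nonincreasing with limit zero, and let $\varrho,q>1$. For $j\ge0$ put $I_j:=\{k\mid\varrho^{-j-1}<t_k\le\varrho^{-j}\}$ and $\beta_j:=\varrho^{-j}\#I_j$. Then $\sum k^{q-1}t_k^q<\infty$ if and only if $\sum\beta_j^q<\infty$.*

**Proof.** Let $n_j:=\#\{k\mid t_k>\varrho^{-j-1}\}$. The number $n_j^q$ is comparable to $\sum_{k\le n_j}k^{q-1}$. Exchanging sums shows that $\sum_{j\ge0}(\varrho^{-j}n_j)^q$ is comparable to $\sum_kk^{q-1}\min\{1,t_k\}^q$. Moreover,
$$\beta_j\le\varrho^{-j}n_j=\varrho^{-j}n_{-1}+\sum_{i=0}^j\varrho^{i-j}\beta_i,$$
and convolution with a summable sequence preserves $\ell^q$. ∎

Consecutive Hausdorff distances of nested convex sets need not be summable, even in the plane [5]. The cap estimate familiar from polytope approximation (compare [10]) gives the following substitute.

**Lemma 2.4** *Let $K_0\supset K_1\supset\cdots$ be nonempty compact convex sets in $\mathbb R^d$, $d\ge1$, and let $H_j:=\max_{x\in K_j}\operatorname{dist}(x,K_{j+1})$. Then $\sum H_j^{(d+1)/2}<\infty$.*

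**Proof.** Scale so that $\operatorname{diam}K_0\le1$. If $H_j>0$, take $x$ attaining the maximum, and let $e$ be the unit vector pointing to $x$ from its projection on $K_{j+1}$. The cap $\{x+\xi\mid\xi\in B,\ \langle e,\xi\rangle>1-H_j\}$ lies in $(K_j+B)\setminus(K_{j+1}+B)$. It has height $H_j$ and base radius at least $\sqrt{H_j}$, hence volume at least $cH_j^{(d+1)/2}$. These caps are disjoint subsets of $K_0+B$. ∎

**Definition 2.5** Let $\vartheta>0$. A point $z$ is *$\vartheta$-deep* in a nonempty compact convex set $K$ if $\psi(z)\ge\vartheta\max_K\psi$ for every affine function $\psi$ that is nonnegative on $K$.

By separation, a deep point belongs to $K$. Centroids are deep, but the centroids of nested sets may travel an infinite distance [4, Section 4]. The next proof adapts the recursion on hyperplane sections used by Bansal, Böhm, Eliáš, Koumoutsos and Umboh [4] to chase nested bodies. Since we know the whole sequence in advance, we can choose the sections so as to preserve depth.

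**Lemma 2.6** *Let $K_0\supset K_1\supset\cdots$ be a finite or infinite sequence of nonempty compact convex sets of dimension at most $d$. There are points $o_j$, each $5^{-d}$-deep in $K_j$, with $\sum\|o_{j+1}-o_j\|\le c_d\operatorname{diam}K_0$, where $c_d$ depends only on $d$.*

**Proof.** We use induction on $d$, with $c_0=0$. If $K_j$ is a singleton, let $o_j$ be its point. Put $D_l:=2^{-l}\operatorname{diam}K_0$, and let phase $l\ge0$ consist of the indices with $D_l/2<\operatorname{diam}K_j\le D_l$.

By compactness, all sets of a nonempty phase contain a common segment $[o-e,o+e]$ with $\|e\|=D_l/4$. Their sections $K_j':=K_j\cap(o+e^\perp)$ are nonempty, nested and of dimension at most $d-1$. Choose the $o_j$ of this phase by applying the induction hypothesis to the sections.

For $x\in K_j$ we have $|\langle x-o,e\rangle|\le4\|e\|^2$. Hence $sx+(1-s)(o\pm e)\in K_j'$ for a suitable sign and some $s\in[1/5,1]$. It follows that $\max_{K_j}\psi\le5\max_{K_j'}\psi$ for every affine $\psi$ nonnegative on $K_j$. Thus $o_j$ is $5^{-d}$-deep in $K_j$.

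The length within phase $l$ is at most $c_{d-1}D_l$, and the step leaving it has length at most $D_l$. We may take $c_d=2(c_{d-1}+1)$. ∎

**Lemma 2.7** *Let $K'\subset K$ be nonempty compact convex sets in $\mathbb R^n$, and let $z$ be $\vartheta$-deep in $K$, with $\vartheta\le1/2$. If $\epsilon>0$ and*
$$\operatorname{vol}(K'+\epsilon B)>(1-\vartheta^n)\operatorname{vol}(K+\epsilon B),$$
*then $\operatorname{dist}(z,K')\le\epsilon$.*

**Proof.** Otherwise there is an affine $\psi$ with unit gradient such that $\psi>\psi(z)$ on $K'+\epsilon B$. Add a constant so that its minimum over $K+\epsilon B$ is $0$, attained at $x_0$. Then $\psi(K)=[\epsilon,\epsilon+a]$ for some $a\ge0$, and
$$\psi(z)\ge\epsilon+\vartheta a\ge\vartheta(a+2\epsilon)=\vartheta\max_{K+\epsilon B}\psi .$$
So the subset $x_0+\vartheta(K+\epsilon B-x_0)$ of $K+\epsilon B$ misses $K'+\epsilon B$. This contradicts the volume inequality. ∎

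## 3 The Algorithm

A *schedule* is a sequence $\delta^1\ge\delta^2\ge\cdots>0$ in $\mathbb R^m$ with limit zero. It has finite length: $\sum\|\delta^{k+1}-\delta^k\|<\infty$. Throughout, the stepsizes satisfy
$$0<\underline\lambda\le\lambda_k\le\overline\lambda<\infty .$$
The method of [7] can be stated as follows.

**Extragradient Algorithm (EA)**

**Initialization.** Choose $\sigma\in[0,1)$, $\gamma>0$ and a slack vector $y^0>0$.

**Iteration $k\ge1$.** Find $x^k,\tilde x^k$, $\varepsilon_k\ge0$ and $\tilde u^k\in T^{\varepsilon_k}(\tilde x^k)$ such that the slacks $y^k:=b+\delta^k-Ax^k$ and $\tilde y^k:=b+\delta^k-A\tilde x^k$ are positive and, with $\Delta_k:=\|y^k-y^{k-1}\|$,
$$\lambda_k\tilde u^k=A^T\nabla_1d_\varphi(y^k,y^{k-1}), \tag{3.1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-x^k\rangle\big)\le\sigma\tfrac\tau2\Delta_k^2,\qquad \|\tilde y^k-y^k\|\le\gamma\Delta_k . \tag{3.2}$$

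A run is *exact* if $\varepsilon_k=0$ and $\tilde x^k=x^k$ for all $k$. Exact runs exist when $A$ has rank $n$ and $\operatorname{ri}C$ meets $\operatorname{ri}\operatorname{dom}T$ [7, Proposition 3.1]. This covers all the examples below.

For $T=\partial f$ we use three hypotheses.

$(H_1)$ $C\cap\operatorname{ri}\operatorname{dom}f\ne\emptyset$.

$(H_2)$ $A$ has rank $n$.

$(H_3)$ The solution set $S$ of (1.1) is nonempty.

Under $(H_1)$, $S$ is also the solution set of $VIP(\partial f,C)$ [12, Theorem 23.8].

**Proposition 3.1** *Let $T=\partial f$. There are $\omega\in(0,1)$ and $c_*>0$ such that, for all $k$ and all $z\in C^k\cap\operatorname{dom}f$, the vector $v:=b+\delta^k-Az$ satisfies*
$$\|y^k-v\|^2+c_*\Delta_k^2\le\|y^{k-1}-v\|^2+\frac{2\lambda_k}{\theta\omega}\Big[f(z)-f\big(z+\omega(\tilde x^k-z)\big)\Big]. \tag{3.3}$$

**Proof.** Since $A(x^k-z)=v-y^k$, Lemma 2.1, (3.1) and (3.2) give, for every $z\in C^k$,
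$$\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-z\rangle\big)\le\tfrac\theta2\big(\|y^{k-1}-v\|^2-\|y^k-v\|^2\big)-(1-\sigma)\tfrac\tau2\Delta_k^2 .$$
The choice $z=\tilde x^k$ yields $\lambda_k\varepsilon_k\le\frac\theta2(1+\gamma)^2\Delta_k^2$. Take $\omega$ so small that $\frac{\omega}{1-\omega}\theta(1+\gamma)^2\le\frac12(1-\sigma)\tau$. Lemma 2.2 then gives (3.3) with $c_*=(1-\sigma)\tau/(2\theta)$. ∎

### 3.1 Convergence analysis

In this subsection $T=\partial f$ and $(H_1)$–$(H_3)$ hold. From here through Corollary 3.10, except in Lemma 3.7, we take $n\ge3$ and
$$p:=n/2,\qquad q:=n/(n-2),\qquad 1/p+1/q=1 .$$

After translations we may assume that $0\in\operatorname{ri}S$ and $f(0)=0$. Then $b\ge0$. Let $a_i$ be the rows of $A$, let $J:=\{i\mid b_i=0\}$, and let $E$ be the linear span of $\operatorname{dom}f$. Fix $r_0>0$ such that the constraints with $i\notin J$ hold on $r_0B$. Let $g$ equal $f$ on $r_0B$ and $+\infty$ elsewhere. For $\delta\ge0$ define
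$$P(\delta):=\{x\in E\mid\langle a_i,x\rangle\le\delta_i\ \ (i\in J)\},\qquad V(\delta):=\min_{P(\delta)}g .$$
We have $P(\delta^k)\cap r_0B\subset C^k$ and $C^k\cap E\subset P(\delta^k)$. The function $V$ is nonincreasing and $V(0)=0$. By convexity, for every integer $l\ge0$,
$$f(x)\ge2^lf(2^{-l}x)\ge2^lV(2^{-l}\delta^k)\qquad\text{if }x\in C^k,\ \|x\|\le2^lr_0 . \tag{3.4}$$

Move a point given by $(H_1)$ towards $0$. This provides $\hat x\in P(0)$ and $r_1,M>0$ with $g\le M$ on $\hat x+(r_1B\cap E)$.

There is also $\alpha>0$ such that, for all $\delta\ge0$ and $\eta\ge0$,
$$P(\delta+\eta\mathbf 1)\subset P(\delta)+\alpha\eta B,\qquad P(\delta)=P(0)+\big(P(\delta)\cap\alpha|\delta|B\big). \tag{3.5}$$
The inclusion is Hoffman's bound [11]. For the equality, intersect $P(\delta)$ with the orthogonal complement of its lineality space. Each vertex of this section is the image of $\delta$ under one of finitely many linear maps. The set $P(\delta)$ is the convex hull of these vertices plus its recession cone $P(0)$.

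**Lemma 3.2** *Let $\delta\ge0$, $\eta>0$ and $x\in P(\delta+\eta\mathbf 1)\cap\operatorname{dom}g$. There is $x'\in P(\delta)$ with $\|x'-x\|\le c\eta$ and $g(x')\le g(x)+c\eta$, where $c$ is independent of $\delta,\eta,x$.*

**Proof.** Choose $\xi\in E$ with $\|\xi\|\le\alpha\eta$ and $x+\xi\in P(\delta)$. With $s:=\alpha\eta/r_1$, put
$$x':=\frac{(x+\xi)+s\hat x}{1+s}=\frac{x+s(\hat x+\xi/s)}{1+s}.$$
The first expression shows that $x'\in P(\delta)$. The second gives $\|x'-x\|\le2r_0s$ and $g(x')\le g(x)+s(M-\min g)$. ∎

The next result measures, scale by scale, how far $V$ is from being positively homogeneous.

**Proposition 3.3** *We have $-c|\delta|\le V(\delta)\le0$ for all $\delta\ge0$. If $S\ne\{0\}$, there is a nonnegative sequence $\{\Gamma_j\}_{j\ge0}\in\ell^{p}$ such that*
$$V(\delta)-2V(\delta/2)\le2^{-j}\Gamma_j\qquad\text{whenever }\delta\ge0,\ |\delta|\le2^{-j}. \tag{3.6}$$

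**Proof.** Let $Q$ be the polar cone of $P(0)$ in $E$, and let $\Pi_\delta$ be the support function of $P(\delta)$ on $E$. By (3.5), $\Pi_\delta$ is finite exactly on $Q$, where it is nonnegative and $\alpha|\delta|$-Lipschitz. The function $G(u):=g^*(-u)$ is finite, convex and nonnegative.

The polyhedron $P(\delta)$ meets $\operatorname{ri}\operatorname{dom}g$ at $\hat x$. Hence Fenchel duality [12, Theorem 31.1] gives
$$-V(\delta)=\min_{u\in Q}\{\Pi_\delta(u)+G(u)\}, \tag{3.7}$$
with the minimum attained. A minimizer $u_0$ for $\delta=0$ has $G(u_0)=0$. Therefore $-V(\delta)\le\alpha\|u_0\||\delta|$, which proves the first assertion.

Let $U_j\subset Q$ be the closed convex hull of all minimizers in (3.7) for all $\delta\ge0$ with $|\delta|\le2^{-j}$. These sets are nested, and $G\le c2^{-j}$ on $U_j$. For $u\in Q$ we have $\langle u,\hat x\rangle\le0$, so $G(u)\ge r_1\|u\|-M$. Thus the $U_j$ are compact. Put
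$$\Gamma_j:=2^j\max_{U_j}G\le c,\qquad H_j:=\max_{u\in U_j}\operatorname{dist}(u,U_{j+1}).$$

Let $u$ be a minimizer for some $\delta$ with $|\delta|\le2^{-j}$. Since $\Pi_{\delta/2}=\frac12\Pi_\delta$, we have $-2V(\delta/2)\le-V(\delta)+G(u)$. This gives (3.6).

Comparing $u$ in (3.7) with its projection $u'$ on $U_{j+1}$ gives $G(u)\le G(u')+\alpha2^{-j}H_j$. By convexity of $G$, it follows that $\Gamma_j\le\frac12\Gamma_{j+1}+\alpha H_j$. As $\{\Gamma_j\}$ is bounded,
$$\Gamma_j\le\alpha\sum_{i\ge0}2^{-i}H_{j+i}.$$
Finally, since $0\in\operatorname{ri}S$ and $S\ne\{0\}$, there is $e\ne0$ with $\pm e\in S\subset P(0)$. Hence all $U_j$ lie in the hyperplane $e^\perp$. Lemma 2.4 with $d=n-1$ gives $\{H_j\}\in\ell^p$, and so $\{\Gamma_j\}\in\ell^p$. ∎

We now construct the comparison path. Put $l_0:=3n+1$ and $\vartheta:=2^{-l_0}$, so that $2\vartheta\le5^{-n}$.

**Proposition 3.4** *If a schedule satisfies (1.2), there are points $z^k\in P(\delta^k)\cap\operatorname{dom}g$ such that*
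$$\sum_k\|z^{k+1}-z^k\|<\infty,\qquad\sum_k\big[f(z^k)-\vartheta V(\delta^k/\vartheta)\big]_+<\infty . \tag{3.8}$$

**Proof.** Use the blocks $I_j$ and numbers $\beta_j$ of Lemma 2.3 with $\varrho=2$, so that $\sum\beta_j^q<\infty$. Setting $z^k=0$ for finitely many initial indices, we need only treat nonempty blocks with $\beta_j<1$. For such a block, let $N_j\ge1$ be the integer with $2^{-N_j}\le\beta_j^q<2^{1-N_j}$.

The sets
$$L_j:=\{x\in P(2^{l_0-j}\mathbf 1)\mid g(x)\le0\}$$
are compact, convex and nested, and they contain $0$. Lemma 2.6 gives a sequence $\{o_j\}$ of finite length with $o_j$ $2\vartheta$-deep in $L_j$.

Call $j$ *exceptional* if, with $N=N_j$,
$$\operatorname{vol}(L_{j+l_0+N}+4^{-N}B)\le(1-\vartheta^n)\operatorname{vol}(L_j+4^{-N}B).$$
For fixed $N$, the volumes of $L_j+4^{-N}B$ are nonincreasing in $j$. They lie between $4^{-nN}\operatorname{vol}B$ and $(r_0+1)^n\operatorname{vol}B$. So each residue class modulo $l_0+N$ contains at most $cN$ exceptional indices with $N_j=N$. Consequently
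$$\sum_{j\text{ exceptional}}\beta_j\le c\sum_{N\ge1}N^22^{-N/q}<\infty . \tag{3.9}$$

*Exceptional blocks.* Apply Lemma 3.2 to $o_j$ with $\delta=0$, and use the resulting point as $z^k$ for all $k\in I_j$. By the first assertion of Proposition 3.3,
$$\|z^k-o_j\|\le c2^{-j},\qquad f(z^k)-\vartheta V(\delta^k/\vartheta)\le c2^{-j}. \tag{3.10}$$

*Other blocks.* Write $N=N_j$ and $\eta:=2^{-j-N}$. On $I_j$, the integer vector $\lfloor\delta^k/\eta\rfloor$ is nonincreasing and has coordinates in $[0,2^N]$. Hence $I_j$ splits into at most $m2^N+1$ intervals on which this vector is constant.

Fix one such interval. Let $\underline\delta:=\eta\lfloor\delta^k/\eta\rfloor$, and let $\overline\delta$ be the first $\delta^k$ of the interval. On the interval,
$$\underline\delta\le\delta^k\le\overline\delta\le\underline\delta+\eta\mathbf 1 .$$
Let $a$ minimize $g$ over $P(\overline\delta/\vartheta)$. Then $a\in L_j$. Define $z'$ by $o_j=\vartheta a+(1-\vartheta)z'$. For an affine $\psi$ nonnegative on $L_j$,
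$$(1-\vartheta)\psi(z')=\psi(o_j)-\vartheta\psi(a)\ge\vartheta\max_{L_j}\psi .$$
Thus $z'$ is $\vartheta$-deep in $L_j$. By Lemma 2.7 there is $z''\in L_{j+l_0+N}$ with $\|z''-z'\|\le4^{-N}$.

The point $x:=\vartheta a+(1-\vartheta)z''$ satisfies
$$\|x-o_j\|\le4^{-N},\qquad x\in P(\underline\delta+2\eta\mathbf 1),\qquad g(x)\le\vartheta V(\overline\delta/\vartheta).$$
Move $x$ into $P(\underline\delta)$ by Lemma 3.2, and use the result as $z^k$ throughout the interval. Since $V$ is nonincreasing,
$$\|z^k-o_j\|\le4^{-N}+c2^{-j-N},\qquad f(z^k)-\vartheta V(\delta^k/\vartheta)\le c2^{-j-N}. \tag{3.11}$$

*Summation.* By (3.10) and (3.11), the distances $\|z^k-o_j\|$, counted once for each interval on which $z^k$ was defined, add up to at most $c(\beta_j^q+2^{-j})$ in block $j$. Since $\{o_j\}$ has finite length, so does $\{z^k\}$. Block $j$ contributes at most $c\beta_j$ to the second series in (3.8) if it is exceptional, and at most $c\beta_j^q$ otherwise. By (3.9), that series converges. ∎

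**Theorem 3.5** *Let $n\ge3$ and $T=\partial f$, and assume $(H_1)$–$(H_3)$. If the schedule satisfies (1.2), then for every run of EA with $\lambda_k\in[\underline\lambda,\overline\lambda]$, the sequence $\{x^k\}$ converges to a point of $S$.*

**Proof.** In Steps 1–3 we assume that $S\ne\{0\}$.

*Step 1: comparison points.* Fix $\bar x\in S$ and an integer $i\ge0$. Constants in this step and the next may depend on them. Apply Proposition 3.4 to the schedule $\{2^i\delta^k\}$, and put
$$\zeta^k:=(1-2^{-i})\bar x+2^{-i}z^k\in C^k\cap\operatorname{dom}f .$$
This sequence has finite length, and $\|\zeta^k-\bar x\|\le2^{-i}(\|\bar x\|+r_0)$. With $l_1:=l_0+i$, there are summable $\eta_k\ge0$ such that
$$f(\zeta^k)\le2^{-l_1}V(2^{l_1}\delta^k)+\eta_k .$$

Let $\xi^k:=\zeta^k+\omega(\tilde x^k-\zeta^k)\in C^k$ and $e_k:=[f(\zeta^k)-f(\xi^k)]_+$. Let $I_j,\beta_j$ be the blocks and numbers of Lemma 2.3 for $t_k=|\delta^k|$ and $\varrho=2$. Suppose that $k\in I_j$ with $j\ge l_1$, and that $\|\xi^k\|\le2^lr_0$ for an integer $l\ge0$. By (3.4) and telescoping of (3.6),
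$$f(\zeta^k)-f(\xi^k)\le\eta_k+2^{-l_1}V(2^{l_1}\delta^k)-2^lV(2^{-l}\delta^k)\le\eta_k+2^{-j}\sum_{s=-l_1}^{l-1}\Gamma_{j+s}.$$
For each $s$, Hölder's inequality gives $\sum_{j\ge l_1}\beta_j\Gamma_{j+s}\le\|\beta\|_q\|\Gamma\|_p$. Hence, with $c$ independent of $K$,
$$\sum_{k\le K}e_k\le c\log\Big(2+\max_{k\le K}\|\xi^k\|\Big). \tag{3.12}$$

*Step 2: distances to solutions converge.* The vectors $v^k:=b+\delta^k-A\zeta^k$ have summable increments $\pi_k:=\|v^k-v^{k-1}\|$. Put $D_k:=\|y^k-v^k\|=\|A(x^k-\zeta^k)\|$. By (3.3), for $k\ge2$,
$$D_k^2+c_*\Delta_k^2\le(D_{k-1}+\pi_k)^2+ce_k . \tag{3.13}$$

Let $R_K:=2+\max_{k\le K}D_k$. Since $\Delta_k\le D_k+D_{k-1}+\pi_k$, conditions $(H_2)$ and (3.2) give $\|\xi^k\|\le cR_K$ for $k\le K$. Summing (3.13) and using (3.12), we obtain
$$(R_K-2)^2\le c\,(R_K+\log R_K).$$
So $\{R_K\}$ is bounded. It follows that $\{x^k\}$ is bounded and $\sum e_k<\infty$. By (3.13), $\{D_k\}$ converges and $\sum\Delta_k^2<\infty$.

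As $i$ is arbitrary, $\|A(x^k-\bar x)\|$ is a uniform limit of convergent sequences. It therefore converges, for every $\bar x\in S$.

*Step 3: accumulation points.* Let $x^*\in C$ be an accumulation point of $\{x^k\}$. By (3.2) and $(H_2)$, $\tilde x^k-x^k\to0$. Apply (3.3) with a fixed $z\in S$. Since $\{y^k\}$ is bounded and $\Delta_k\to0$,
$$\limsup_k f\big(z+\omega(\tilde x^k-z)\big)\le0 .$$
Hence $z+\omega(x^*-z)\in S$. Iterating this map and using closedness of $S$ gives $x^*\in S$. Step 2 with $\bar x=x^*$, together with $(H_2)$, shows that $x^k\to x^*$.

*Step 4: the case $S=\{0\}$.* Put $D_k:=\|Ax^k\|$ and $\pi_k:=\|\delta^k-\delta^{k-1}\|$. With $z=0$, (3.3) gives
$$D_k^2+c_*\Delta_k^2+\tfrac{2\lambda_k}{\theta\omega}f(\omega\tilde x^k)\le(D_{k-1}+\pi_k)^2 .$$
By (3.4) and Proposition 3.3, $f\ge-c|\delta^k|$ on $C^k$. Moreover, for each $r>0$, the infimum of $f$ over $\{x\in C^k\mid\|x\|\ge r\}$ is bounded below by a positive constant for large $k$. Otherwise, scaling to the sphere of radius $r$ and taking a limit would give a nonzero solution.

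Fix $\epsilon>0$. If $D_k\ge\epsilon$, then $\|A\tilde x^k\|\ge\epsilon/2$ or $\gamma\Delta_k\ge\epsilon/2$. So there is $\epsilon'>0$ such that, for all large $k$,
$$D_k<\epsilon\qquad\text{or}\qquad D_k^2+\epsilon'\le(D_{k-1}+\pi_k)^2 .$$
In particular $D_k\le\max\{\epsilon,D_{k-1}+\pi_k\}$, so $\{D_k\}$ is bounded. The second alternative cannot then hold for all large $k$. Thus $D_k<\epsilon$ infinitely often, and summability of $\{\pi_k\}$ gives $\limsup D_k\le\epsilon$. Hence $x^k\to0$. ∎

**Remark 3.6** Step 4 does not use (1.2), so every schedule works when the solution is unique. If $S$ has codimension at most $d$, where $2\le d\le n-1$, then $Q$ lies in a $d$-dimensional subspace. The same proof then works with $p=(d+1)/2$ and $q=(d+1)/(d-1)$.

### 3.2 Sharpness of the condition

Write $x=(w,s)\in\mathbb R\times\mathbb R^{n-1}$. Our examples use
$$C=[-1,1]\times\mathbb R^{n-1}_+,\qquad C^k=\{(w,s)\mid\pm w\le1+t_k,\ -s\le\hat\delta^k\}, \tag{3.14}$$
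so that $\delta^k=(t_k,t_k,\hat\delta^k)$ and $(H_2)$ holds. We first give a criterion for oscillation.

**Lemma 3.7** *Let $n\ge2$. Consider an exact run for (3.14), and suppose that $\tilde u^k=(u_w^k,u_s^k)$ satisfies $u_s^k\ge\mathbf 1$ for all $k$.*

(i) *We have $\sum\|s^k+\hat\delta^k\|<\infty$.*

(ii) *Suppose there are disjoint finite intervals of indices $K_l$, numbers $\alpha_k\ge0$ with $\sum_{k\in K_l}\alpha_k\to\infty$, and summable $\eta_k\ge0$ such that, for large $l$ and $\chi=(-1)^l$,*
$$u_w^k(w^k-\chi)\ge\alpha_k(1-\chi w^k)-\eta_k\qquad(k\in K_l). \tag{3.15}$$
*Then $(1,0)$ and $(-1,0)$ are both accumulation points of $\{x^k\}$.*

**Proof.** Equation (3.1) splits into an equation for $w$ and one for $s$. For the slack $y_s^k:=s^k+\hat\delta^k>0$, Lemma 2.1 with $v=0$ gives
$$\underline\lambda\|y_s^k\|\le\lambda_k\langle u_s^k,y_s^k\rangle\le\tfrac\theta2\big(\|y_s^{k-1}\|^2-\|y_s^k\|^2\big).$$
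This proves (i).

For the other two slacks, take $v=(1+t_k-\chi,\,1+t_k+\chi)$. For $k\ge2$ we get
$$\lambda_ku_w^k(w^k-\chi)\le\theta\big[(w^{k-1}-\chi)^2-(w^k-\chi)^2+(t_{k-1}-t_k)^2\big].$$
Summing over $K_l$ and using (3.15) gives $\sum_{k\in K_l}\lambda_k\alpha_k(1-\chi w^k)\le c$. Hence $\limsup_l\min_{k\in K_l}(1-\chi w^k)\le0$. Since $|w^k|\le1+t_k$ and $s^k\to0$, (ii) follows. ∎

The next lemma is a counterpart of Lemma 2.4. It supplies the gradients of the affine pieces of our objective. The proof uses random choice followed by deletion.

**Lemma 3.8** *Let $\beta_j\in[0,1]$, $j\ge0$, satisfy $\sum\beta_j^q=\infty$. Let $\Sigma$ be the set of unit vectors in $\mathbb R^{n-1}$ whose coordinates lie between $\frac12(n-1)^{-1/2}$ and $2(n-1)^{-1/2}$. There are a set of indices $\mathcal J$, numbers $\kappa_j\in(0,1]$, vectors $d_j\in\Sigma$ and a bounded sequence $u_j\in\mathbb R^{n-1}$ such that $\sum_{j\in\mathcal J}\beta_j\kappa_j=\infty$ and*
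$$\langle u_j-u_i,d_j\rangle+8^{j-i}\kappa_i\ge6\kappa_j\qquad(i,j\in\mathcal J,\ i\ne j). \tag{3.16}$$

**Proof.** We use the Abel–Dini theorem: if $\alpha_j\ge0$ and $\sum\alpha_j=\infty$, then $\sum_j\alpha_j(1+\sum_{i\le j}\alpha_i)^{-a}$ converges exactly when $a>1$. Define
$$\hat\beta_j:=\sup_{i\ge j}2^{(j-i)/q}\beta_i\in(0,1],\qquad W_j:=1+\sum_{i\le j}\hat\beta_i^q,$$
$$\kappa_j:=\frac{\hat\beta_j^{q-1}}{W_j},\qquad\Theta_j:=W_j^{(p-1)/2},\qquad e_j:=\Theta_j\kappa_j^p=\frac{\hat\beta_j^q}{W_j^{(p+1)/2}} .$$
These definitions give
$$\kappa_{j+1}\le2\kappa_j,\qquad e_j\le\kappa_j,\qquad\beta_j\kappa_j\le\Theta_je_j,\qquad\sum e_j<\infty . \tag{3.17}$$
From $\hat\beta_j^q\le\sum_{i\ge j}2^{j-i}\beta_i^q$ we get $W_j\le3+2\sum_{i\le j}\beta_i^q$. Hence $\sum\beta_j\kappa_j\ge\sum\beta_j^q/W_j=\infty$.

Put $R_j:=1+\sum_{i\ge j}e_i$, and choose the $d_j$ independently and uniformly in $\Sigma$. Say that $j$ is *hidden* by $i>j$ if
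$$R_j-R_i<6\kappa_i\qquad\text{and}\qquad\|d_i-d_j\|^2<12\kappa_i .$$
The set $\Sigma$ has positive measure in a sphere of dimension $n-2$. So the second inequality has probability at most $c\kappa_i^{(n-2)/2}=c\kappa_i^{p-1}$. For fixed $i$, the sum of $e_j$ over those $j<i$ that satisfy the first inequality is at most $6\kappa_i$. Since $\{\Theta_j\}$ is increasing, (3.17) yields
$$\mathbb E\sum_{j\text{ hidden}}\beta_j\kappa_j\le\sum_ic\,\kappa_i^{p-1}\,\Theta_i\,6\kappa_i=6c\sum_ie_i<\infty .$$
Fix a realization for which the sum is finite, and let $\mathcal J$ be the set of indices that are not hidden. Then $\sum_{\mathcal J}\beta_j\kappa_j=\infty$.

Let $u_j:=(R_j+6\kappa_j)d_j$. Because $\|u_i\|\ge1$,
$$\langle u_j-u_i,d_j\rangle\ge6\kappa_j-6\kappa_i+(R_j-R_i)+\tfrac12\|d_i-d_j\|^2 .$$
If $i>j$ and $j\in\mathcal J$, the last two terms are nonnegative and one of them is at least $6\kappa_i$. If $i<j$, then $R_i-R_j\le2^{j-i}\kappa_i$ by (3.17), and $8^{j-i}-2^{j-i}\ge6$. In both cases (3.16) holds. ∎

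**Theorem 3.9** *Let $n\ge3$, and let $t_k$ decrease strictly to zero with $\sum k^{q-1}t_k^q=\infty$. For the polyhedron in (3.14) there are a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ with $S=[-1,1]\times\{0\}$ and a coordinatewise strictly decreasing schedule with $|\delta^k|=t_k$, such that every exact run with $\lambda_k\in[\underline\lambda,\overline\lambda]$ accumulates at both $(1,0)$ and $(-1,0)$.*

**Proof.** Take the blocks $I_j$ of Lemma 2.3 with $\varrho=8$, and put $\beta_j:=\min\{1,8^{-j}\#I_j\}$. Then $\sum\beta_j^q=\infty$, so Lemma 3.8 applies. Split $\mathcal J$ into consecutive finite groups $\mathcal J_1,\mathcal J_2,\dots$ with $\sum_{j\in\mathcal J_l}\beta_j\kappa_j\ge l$. For $j\in\mathcal J_l$ put $\chi_j:=(-1)^l$ and $\rho_j:=8^{-j-2}$.

*The objective.* With $M_1:=1+\sup_j\|u_j\|$, define
$$f_j(w,s):=-\langle u_j,s\rangle-\rho_j\kappa_j(3+\chi_jw),\qquad f(w,s):=M_1\langle\mathbf 1,s\rangle+\sup_{j\in\mathcal J}f_j(w,s).$$
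The function $f$ is finite, convex and Lipschitz. Since $f-\langle\mathbf 1,s\rangle$ is nondecreasing in each coordinate of $s$, every subgradient satisfies $u_s\ge\mathbf 1$. Also $f(w,0)=0$ for $|w|\le2$. Hence $S=[-1,1]\times\{0\}$.

For distinct $i,j\in\mathcal J$ and $|w|\le2$, (3.16) gives
$$(f_j-f_i)(w,-\rho_jd_j)\ge\rho_j\big[\langle u_j-u_i,d_j\rangle-5\kappa_j+8^{j-i}\kappa_i\big]\ge0 .$$
So $f_j$ attains the supremum at these points, and
$$f(w,-\rho_jd_j)-f(\chi_j,-\rho_jd_j)=\rho_j\kappa_j(1-\chi_jw)\qquad(|w|\le2). \tag{3.18}$$

*The schedule.* Let $j(k)$ be the least $j\in\mathcal J$ with $8^{-j-1}<t_k$, and set
$$\hat\delta^k:=\rho_{j(k)}d_{j(k)}+2^{-k}t_k\mathbf 1 .$$
Then $|\hat\delta^k|<t_k$, so $|\delta^k|=t_k$. The index $j(k)$ is nondecreasing and unbounded. When it increases, $\rho_{j(k)}$ falls by a factor of at least $8$, while each coordinate of $d_{j(k)}$ changes by a factor of at most $4$. Hence the schedule is strictly decreasing.

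*The iterates.* By Lemma 3.7(i), the numbers $\eta_k:=\|s^k+\rho_{j(k)}d_{j(k)}\|$ are summable. For large $k$ we have $|w^k|\le2$. With $j=j(k)$, the subgradient inequality and (3.18) give
$$u_w^k(w^k-\chi_j)\ge f(w^k,s^k)-f(\chi_j,s^k)\ge\rho_j\kappa_j(1-\chi_jw^k)-c\eta_k .$$
Let $K_l:=\{k\mid j(k)\in\mathcal J_l\}$ and $\alpha_k:=\rho_{j(k)}\kappa_{j(k)}$. For $j\in\mathcal J$ we have $j(k)=j$ on $I_j$. Thus $\sum_{k\in K_l}\alpha_k\ge l/64$, and Lemma 3.7(ii) completes the proof. ∎

Theorems 3.5 and 3.9 together answer the question posed in the introduction.

**Corollary 3.10** *Let $n\ge3$, and let $t_k$ decrease strictly to zero. The following are equivalent.*

(i) *For every program (1.1) in $\mathbb R^n$ satisfying $(H_1)$–$(H_3)$ and every schedule with $|\delta^k|=t_k$, every run of EA with stepsizes bounded above and away from zero converges to a solution.*

(ii) $\sum_kk^{2/(n-2)}\,t_k^{\,n/(n-2)}<\infty$.

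*For $t_k=1/(k\log^a(k+1))$ with $a\ge0$, these statements hold if and only if $a>1-2/n$.*

Finally, we show that the restriction to subdifferentials in Theorem 3.5 cannot be dropped.

**Proposition 3.11** *Let $n\ge2$, and let $t_k$ decrease strictly to zero with $\sum t_k=\infty$. Take (3.14) with $\delta^k=t_k\mathbf 1$. There is a maximal monotone $T$ with $C\subset\operatorname{int}\operatorname{dom}T$ such that $VIP(T,C)$ has solutions, but no exact run with $\lambda_k\in[\underline\lambda,\overline\lambda]$ converges.*

**Proof.** Starting from $\rho_0=1$, choose $0<\rho_l\le\rho_{l-1}/2$ so small that $K_l:=\{k\mid2\rho_l\le t_k\le\rho_{l-1}\}$ satisfies $4^{-l}\sum_{k\in K_l}t_k\ge l$. On $[-2,2]\times\mathbb R^{n-1}$, the continuous function
$$\Phi(w,s):=3\langle\mathbf 1,s\rangle+\sum_{l\ge1}4^{-l}\big(2+(-1)^lw\big)(-s_1-\rho_l)_+$$
is affine in $w$ and convex in $s$. Its saddle operator $T:=(-\nabla_w\Phi+N_{[-2,2]})\times\partial_s\Phi$, where $N_{[-2,2]}$ is the normal cone, is maximal monotone [12, Corollary 37.5.2]. Every point of $[-1,1]\times\{0\}$ solves $VIP(T,C)$.

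All values of $T$ satisfy $u_s\ge\mathbf 1$. For $|w|<2$ we have $u_w=-F(-s_1)$, where
$$F(t):=\sum_{l\ge1}(-\tfrac14)^l(t-\rho_l)_+$$
is Lipschitz. For $k\in K_l$,
$$\alpha_k:=(-1)^lF(t_k)\ge4^{-l}\big(\tfrac12-\tfrac13\big)t_k .$$
Hence $\sum_{k\in K_l}\alpha_k\ge l/6$, and (3.15) holds with $\eta_k=c|s_1^k+t_k|$. These errors are summable by Lemma 3.7(i), so Lemma 3.7(ii) applies. ∎
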